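\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb E}

\title{Winning a won game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players alternate moves on a complete $b$-ary tree whose leaves carry i.i.d.\ Bernoulli($p$) payoffs. Unless $p$ equals a critical value $\xi$ (the golden ratio if $b=2$), one of them, the \emph{favorite}, has a winning strategy with probability tending to $1$ as the depth grows. We ask how reliably she can win if she may read only $Q$ payoffs during the whole play. In a sufficiently long game, against an opponent who knows all payoffs, her optimal losing probability over all adaptive randomized strategies is
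\[
\exp\Big(-(1+o(1))\,\frac{\gamma Q}{2(b-1)\log_b(\gamma Q)}\Big)\qquad\text{as }\gamma Q\to\infty .
\]
Here $\gamma=\gamma(p)$ is explicit, and the estimate is uniform for $p$ bounded away from $0$ and $1$. The rate $\gamma$ vanishes like $|p-\xi|^{\nu}$, where $\nu\approx 2.27$ for binary trees. Hence converting a small advantage $\varepsilon=|p-\xi|$ with a small failure probability $\delta$ takes $\Theta(\varepsilon^{-\nu}\log\frac1\delta\log\log\frac1\delta)$ inspections. We also determine how the exponent depends on the depth and, for fixed $p$, on the opponent's budget, provided that this budget is at least $(\ln Q)^5$.
\end{abstract}

\section{Introduction}
A player may have a winning strategy and be unable to find it. We study this gap in the random game $G_n(p)$, where two players move alternately down a complete $b$-ary tree of depth $n$, and each leaf is independently a win for Player~1 with probability $p$. There is a critical parameter $\xi$, equal to $\varphi=\frac{\sqrt5-1}{2}$ when $b=2$. For $p\ne\xi$ one player wins under perfect play with probability tending to $1$. We call this player the \emph{favorite} (she) and the other one the \emph{underdog} (he).

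Larsson and Babichenko \cite{LB} call the binary game with $p=\varphi$ \emph{golden}. They show that golden games are fragile, meaning that a few flipped payoffs typically change the winner, and that games with $p\neq\varphi$ are not. They ask whether so simple a random process can produce games that are hard to play, and whether an imperfect player can win non-fragile games with high probability. We model imperfection by a budget: the favorite may inspect at most $Q$ leaves, chosen adaptively as the play proceeds. This leads to two questions.
\begin{enumerate}
\item What is the smallest losing probability that she can guarantee?
\item How does the cost of reliable play grow as the game approaches a golden game?
\end{enumerate}

There is a natural guess for the first question. Depth-first search solves a non-critical position of height $k$ with about $b^{k/2}$ inspections on average \cite{Pearl}, and such a position is lost for the favorite with probability $\exp(-\Theta(b^{k/2}))$. So one expects a losing probability of $\exp(-\Theta(Q))$.

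No strategy achieves this. Our main result (Theorem~\ref{thm:main}) shows that in long games the optimal exponent has order $Q/\log Q$, and it gives the leading constant. The parameter $p$ enters through a single rate $\gamma(p)$, some values of which are listed in Table~\ref{tab:gamma}. The optimal exponent is attained by a simple strategy: move at random until a suitable height, and then run one depth-first search.

\begin{table}[ht!]
\centering
\caption{Approximate values of the rate $\gamma(p)$ for binary trees.}\label{tab:gamma}\vspace{2mm}
\begin{tabular}{c|c|c|c|c|c|}
\cline{2-6}
$p$ & 0.5 & 0.65 & 0.7 & 0.8 & 0.9\\ \cline{2-6}
$\gamma(p)$ & 0.0705 & 0.00385 & 0.0340 & 0.236 & 0.816\\ \cline{2-6}
\end{tabular}
\end{table}

The theorem also describes the effect of the depth. Under perfect play, additional rounds help the favorite. With a budget they eventually hurt her, because they give the underdog time to steer toward a rare position that exhausts her search. In a long game this costs her exactly half of the exponent. For fixed $p$, the underdog needs a budget that is exponential in $Q/\log Q$ to gain any fixed fraction of this (Theorem~\ref{thm:two}).

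Since Theorem~\ref{thm:main} is uniform near $\xi$, it answers the second question as well. The rate $\gamma(p)$ has order $|p-\xi|^\nu$ (Proposition~\ref{pro:gamma}), and so the cost of reliable play in long games has order $|p-\xi|^{-\nu}$ (Corollary~\ref{cor:budget}). At $p=\xi$ itself there is no favorite, and our theorems do not apply.

\subsection{Related literature}
The threshold $\xi$ and the expected cost of depth-first search in this model were found by Pearl \cite{Pearl}. Tarsi \cite{Tarsi} proved that no algorithm computes the value with fewer inspections on average. Saks and Wigderson \cite{SW} determined the worst-case randomized complexity. Tail bounds for the running time of depth-first search appear in \cite{KZ,AN}, and the width of the critical window of $G_n(p)$ is given by the limit law in \cite{ADN}.

These works concern the value of a game and the cost of computing it. A player faces a different problem. She need not prove anything, she can postpone inspections until her opponent has committed himself, and the position she ends up searching is partly chosen by him. Jeffery and Kimmel \cite{JK} give a quantum algorithm for winning such games against a random opponent. Exploiting a fallible opponent is the subject of Jansen's work on speculative play \cite{Jansen}, and Orton \cite{Orton} studies random play as a defense against an opponent's preparation. Empirical laws relating computation to playing strength are reported in \cite{Jones,NG}. We know of no earlier determination of the optimal losing probability of a favorite with a budget.

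Our proofs borrow several tools. Lemma~\ref{lem:osss} is the two-function inequality of O'Donnell, Saks, Schramm and Servedio \cite{OSSS}, who also note that their one-function inequality is tight for recursive compositions such as ours. The min--sum recursion behind Lemma~\ref{lem:steer} is the one that defines fragility in \cite{LB} and conspiracy numbers in \cite{McA}. The lower bound combines an adversary argument, as in decision tree complexity, with a change of measure, as in sequential statistics \cite{LR}. The logarithm comes from a count of the adversary's interventions (Lemma~\ref{lem:count}).

\section{Model and main results}
Fix $b\ge2$. Leaves have height $0$ and the root has height $n$. As in \cite{LB}, the even heights (including $0$) belong to Player~1 and the odd heights to Player~2. Each leaf independently has payoff $1$, a win for Player~1, with probability $p$.

Let $x_k$ be the probability that the owner of a node of height $k$ wins from it under perfect play. Then
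\[
x_0=p,\qquad x_{k+1}=1-x_k^b .
\]
Let $\xi\in(0,1)$ solve $\xi=1-\xi^b$. The favorite is Player~1 if $p>\xi$ and Player~2 if $p<\xi$. A node is \emph{lost} if the underdog wins from it under perfect play. We write $u_k$ for the probability that a node of height $k$ is lost, and
\[
\lambda_k=-\ln u_k .
\]
For every $p\ne\xi$ we have $u_k\to0$; see \cite{Pearl}, or \cite[Proposition~1]{LB} for $b=2$.

\emph{Depth-first search} solves the children of a node recursively from left to right, and stops at the first child that wins for the owner of the node. Let $\tau_k$ be the number of leaves that it reads below a node of height $k$. Its mean is
\begin{equation}\label{eq:T}
T_k=\E\,\tau_k=\prod_{j=0}^{k-1}\big(1+x_j+\dots+x_j^{b-1}\big)=\prod_{j=0}^{k-1}\frac{x_{j+1}}{1-x_j}.
\end{equation}

\begin{definition}
For $p\in(0,1)\setminus\{\xi\}$, the \emph{rate} of the game is $\gamma(p)=\lim_k\lambda_k/T_k$, where $k$ runs over the favorite's heights.
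\end{definition}

Throughout the paper we fix a small $a>0$ and assume that $p\in[a,1-a]\setminus\{\xi\}$. Unless stated otherwise, constants depend only on $a$ and $b$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants.

\begin{proposition}\label{pro:gamma}
The limit $\gamma(p)$ exists, and
\[
\gamma(p)\asymp|p-\xi|^\nu,\qquad\text{where}\quad \nu=\frac{\ln R}{\ln(b/R)},\quad R=\frac{\xi}{1-\xi}.
\]
For $b=2$ we have $\nu=\ln(1/\varphi)/\ln(2\varphi)\approx2.27$.
\end{proposition}

We now describe play with budgets. The players know $n$ and $p$ and see all moves, but they do not see the payoffs. At any time a player may privately inspect a leaf and learn its payoff. The favorite may do so at most $Q$ times during the play, and the underdog at most $Q'$ times. Both may use private coins, and there is no other restriction on their strategies. If $Q'=\infty$, the underdog can read the whole game before it starts.

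\begin{definition}
Let $L_n(p,Q,Q')$ be the smallest losing probability that the favorite can guarantee against all strategies of the underdog. Put
\[
D=\gamma(p)\,Q,\qquad \Lambda=\frac{D}{(b-1)\log_bD}.
\]
\end{definition}

\begin{example}
Here is an informal reason for the logarithm. A position with $j$ rounds to go is lost with probability $\exp(-\Theta(b^j))$. Suppose that it is lost, and that at the underdog's nodes the search always meets the lost child last. At each such node the search first proves that $b-1$ other children are won. This work is wasted, and it amounts to $\Theta(b^j)$ inspections in each of the $j$ rounds. So an event of probability $\exp(-\Theta(b^j))$ consumes a budget of order $jb^j$.
\end{example}

Our main result says that no strategy avoids this loss.

\begin{theorem}\label{thm:main}
As $\min\{D,\lambda_n\}\to\infty$, uniformly in $n$, $Q$ and $p\in[a,1-a]\setminus\{\xi\}$,
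\[
-\ln L_n(p,Q,\infty)=(1+o(1))\min\Big\{\lambda_n,\ \Lambda-\min\big\{\ln\lambda_n,\tfrac12\Lambda\big\}\Big\}.
\]
\end{theorem}

Thus, as the depth grows, the exponent first follows the exponent $\lambda_n$ of perfect play until it reaches $\Lambda$. It then declines to $\Lambda/2$ and stays there.

\begin{corollary}\label{cor:budget}\leavevmode
\begin{itemize}
\item[(i)] Let $Q^*(p,\delta)$ be the least $Q$ with $\limsup_nL_n(p,Q,\infty)\le\delta$. As $\delta\to0$, uniformly in $p\in[a,1-a]\setminus\{\xi\}$,
\[
Q^*(p,\delta)=(1+o(1))\,\frac{2(b-1)}{\gamma(p)}\,\ln\frac1\delta\,\log_b\ln\frac1\delta .
\]
\item[(ii)] Fix $p\neq\xi$ and $t>0$, and let $n\to\infty$ along the depths at which the favorite starts. If $Q\sim t\,\frac{b-1}{2}\,nT_n$, then $-\ln L_n(p,Q,\infty)\sim\min\{t,1\}\,\lambda_n$.
\end{itemize}
\end{corollary}

By part (ii), matching the exponent of a perfect player costs a factor of order $n$ more than solving the game does on average.

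\begin{rem}
The results apply to real payoffs too. Suppose that the payoffs are i.i.d.\ and that Player~1 wants to receive at least $z$. This is the game above with $p=\Pr[\text{payoff}\ge z]$. Indeed, the favorite's guarantee in our proof holds whatever the underdog knows about the leaves. Conversely, our underdog uses only the bits $\mathbf 1[\text{payoff}\ge z]$, and against him the favorite can simulate the real payoffs from the bits with her own coins. For uniform payoffs on $[0,1]$ the value of the game tends to $1-\xi$. Securing $1-\xi-\varepsilon$ with prob\-a\-bil\-ity $1-\delta$ in long games therefore takes $\Theta(\varepsilon^{-\nu}\log\frac1\delta\log\log\frac1\delta)$ inspections, for small $\varepsilon$ and $\delta$.
\end{rem}

Finally, we give the underdog a budget as well.

\begin{theorem}\label{thm:two}
Fix $p\in(0,1)\setminus\{\xi\}$. As $n,Q\to\infty$, uniformly in $Q'\ge(\ln Q)^5$,
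\[
-\ln L_n(p,Q,Q')=(1+o(1))\min\Big\{\lambda_n,\ \Lambda-\min\big\{\ln\lambda_n,\tfrac12\ln Q',\tfrac12\Lambda\big\}\Big\}.
\]
\end{theorem}

\section{Proofs}
We begin with three general lemmas. We then analyze the favorite's search, construct the adversary, and combine the two to prove the theorems.

\subsection{Scales, inspections and random moves}
For $A>0$, let $k(A)$ be the first of the favorite's heights $k$ at which $\lambda_k\ge A$.

\begin{lemma}\label{lem:scales}
The limit $\gamma$ exists. If $A$ is larger than some constant and $k=k(A)$, then $\lambda_j<A$ for all $j<k$, and
\[
A\le\lambda_k\le bA,\qquad \gamma T_k=\lambda_k+O(1),\qquad \lambda_{j}\asymp b^{(j-k)/2}\lambda_k\quad\text{for all }j\ge k .
\]
\end{lemma}
\begin{proof}
Let $k$ be one of the favorite's heights. Then $u_{k+1}=1-(1-u_k)^b\in[u_k,bu_k]$ and $u_{k+2}=u_{k+1}^b$. Hence
\[
\lambda_k-\ln b\le\lambda_{k+1}\le\lambda_k,\qquad\lambda_{k+2}=b\lambda_{k+1}.
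\]
Since $\lambda_0$ and $\lambda_1$ are bounded, this gives all the claims that involve only $\lambda$. By \eqref{eq:T},
\[
\frac{T_{k+2}}{T_k}=\sum_{i<b}(1-u_k)^i\sum_{i<b}u_{k+1}^i=b\,(1+O(u_k)).
\]
So passing from $k$ to $k+2$ multiplies $\lambda_k/T_k$ by $1+O(1/\lambda_k)$. Once $\lambda_k$ is large, these errors decrease geometrically. The limit therefore exists and equals $(\lambda_k/T_k)(1+O(1/\lambda_k))$.
\end{proof}

\noindent{\bf Proposition~\ref{pro:gamma}.} {\it The limit $\gamma(p)$ exists, and $\gamma(p)\asymp|p-\xi|^\nu$.}
\begin{proof}
Let $f(x)=1-x^b$. We have $R=1+\xi+\dots+\xi^{b-1}<b$, so $\mu=|f'(\xi)|=b/R>1$. Take a small constant $\varepsilon_0$, and let $\ell$ be the first height with $|x_\ell-\xi|\ge\varepsilon_0$. For $k<\ell$ the distances $d_k=|x_k-\xi|$ satisfy
\[
d_{k+1}=\mu d_k(1+O(d_k)),\qquad T_{k+1}=RT_k(1+O(d_k)).
\]
They grow geometrically, so their sum is bounded. It follows that $\mu^\ell|p-\xi|\asymp1$ and $T_\ell\asymp R^\ell\asymp|p-\xi|^{-\nu}$.

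The map $f\circ f$ is increasing, and its orbits from $\xi-\varepsilon_0$ and $\xi+\varepsilon_0$ tend to $0$ and $1$. Hence $k(A)=\ell+O(1)$ for a large constant $A$. Lemma~\ref{lem:scales} now gives $\gamma\asymp1/T_\ell$.
\end{proof}

The next lemma limits what inspections can reveal. We include the hybrid argument of \cite{OSSS}, because we need the exact constant.

\begin{lemma}\label{lem:osss}
Suppose that a randomized algorithm inspects on average $q$ leaves of $G_k(p)$ and then accepts or rejects. Then
\[
u_k\Pr[\text{accept}]-\Pr[\text{accept, and the root is lost}]\le q\,u_k/T_k .
\]
\end{lemma}
\begin{proof}
We may fix the coins and assume that no leaf is inspected twice. Run the algorithm on the payoff vector $X$. Obtain $X^t$ from $X$ by resampling the first $t$ inspected leaves. The last of these vectors has the law of $X$ and is independent of the run. So the left side is at most
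\[
\sum_{t\ge1}\Pr[\text{there is a $t$-th inspection, $X^{t-1}$ is not lost, and $X^t$ is lost}].
\]
The first $t-1$ answers determine whether there is a $t$-th inspection, and of which leaf. Given these answers, $X^{t-1}$ has the law of $X$. A leaf is pivotal if and only if all the siblings along its path are won by their owners. So the sum equals
\[
q\,p(1-p)\prod_{j<k}x_j^{b-1}=q\,p(1-p)\prod_{j<k}\frac{1-x_{j+1}}{x_j}=q\,\frac{x_k(1-x_k)}{T_k},
\]
where we used \eqref{eq:T}. Finally, $x_k(1-x_k)=u_k(1-u_k)\le u_k$.
\end{proof}

The third lemma measures how well a player can steer against random moves.

\begin{lemma}\label{lem:steer}
Fix a property of subgames of height $k$ that has probability at most $\beta\in(0,1]$, and call the nodes with this property \emph{bad}. Suppose that one player moves uniformly at random until height $k$. Suppose that the other player makes $m$ moves in this time and has a budget $Q'\in[1,\infty]$. Then the play reaches a bad node with probability
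\[
O\big(\min\{\beta b^m,\ \sqrt\beta,\ \beta\sqrt{Q'}\}\big).
\]
\end{lemma}
\begin{proof}
At height $k$, let $W_v$ be the indicator that $v$ is bad. Above height $k$, let $W_v$ be the sum over the children at the random player's nodes, and the maximum over the children at the other nodes. Let $s$ be the number of random moves from $v$ to height $k$. Given the payoffs, the probability of reaching a bad node from $v$ is at most $b^{-s}W_v$.

Put $y_v=b^{-s}\ln\E e^{W_v}$. By Jensen's inequality it suffices to bound $y$ at the root. At height $k$ we have $y\le2\beta$. A sum step leaves $y$ unchanged. A maximum step multiplies $y$ by at most $b$, since a maximum is at most a sum. It also increases $y$ by at most $b^{-s}\ln b$, since $e^{\max W_i}\le\sum e^{W_i}$. We use the first estimate for the lowest $d$ maximum steps and the second for the others. This gives
\[
y_{\rm root}\le2\beta b^d+2b^{-d}\ln b,
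\]
and the last term is absent if $d\ge m$. The choices $d=m$ and $b^d\asymp\beta^{-1/2}$ prove the first two bounds.

For the third bound, draw the random moves in advance, as child indices. Say that a node of height $k$ is \emph{touched} when the other player first inspects one of its leaves, or when the play reaches it, whichever happens first. Consider a node that is touched while it is still reachable and $s$ random moves remain. Given the past, it is bad with probability at most $\beta$. Independently, the remaining random moves all point toward it with probability $b^{-s}$. For each $s$ there are at most $\min\{Q'+1,b^{2s+1}\}$ such nodes. The probability in question is therefore at most
\[
\beta\sum_{s\ge0}b^{-s}\min\{Q'+1,b^{2s+1}\}=O(\beta\sqrt{Q'}).\qedhere
\]
\end{proof}

\subsection{The favorite's search}

\begin{lemma}\label{lem:search}
As $D\to\infty$, we have $\Pr[\tau_k>Q]\le e^{-(1-o(1))\Lambda}$ for all $k\le k(\Lambda)$.
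\end{lemma}
\begin{proof}
The search always solves the first child, so $\tau_k$ is stochastically increasing in $k$. It therefore suffices to treat the height $k(\Lambda)$.

\medskip\noindent\emph{Step 1: small exponential moments.} We claim that for some constant $c>0$ and every height $k$,
\begin{equation}\label{eq:mgf}
\E e^{\theta\tau_k}\le1+\theta T_k\big(1+O(\theta T_k)\big)\le2\qquad\text{if }0\le\theta T_k\le c .
\end{equation}
Put $\psi_j=\E e^{\theta\tau_j}-1$. For a node of height $j+1$, let $\tau^{(i)}$ be the cost of solving child $i$, and let $I_i$ indicate that the search enters this child. Then $I_i$ is independent of $\tau^{(i)}$, and
\[
e^{\theta\tau_{j+1}}=\prod_{i=1}^b\big(1+I_i(e^{\theta\tau^{(i)}}-1)\big).
\]
Expand the product, and drop the indicators from the terms of degree at least two. As long as $\psi_j\le1$, we get
\[
\psi_{j+1}\le\frac{T_{j+1}}{T_j}\,\psi_j\,(1+2^b\psi_j).
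\]
Also, $T_{j+2}/T_j\ge1+x_j+x_{j+1}\ge2$, so $\sum_{i\le j}T_i\le4T_j$. If $\psi_i\le2\theta T_i$ for all $i<j$, it follows that
\[
\psi_j\le(e^\theta-1)\,T_j\exp(2^{b+3}\theta T_j).
\]
For small $c$ this is again at most $2\theta T_j$, and \eqref{eq:mgf} follows by induction.

\medskip\noindent\emph{Step 2: a starting height.} Fix $\alpha\in(0,1)$, and put
\[
\theta=\frac{(1-\alpha)\Lambda}{Q}=\frac{(1-\alpha)\gamma}{(b-1)\log_bD},\qquad h=k(\sqrt{\ln D}),\qquad\lambda=\lambda_h,\qquad T=T_h .
\]
Write $k(\Lambda)=h+2j$. By Lemma~\ref{lem:scales} we have $\gamma T\sim\lambda$, $\theta T\asymp1/\lambda$ and $b^j\asymp\Lambda/\lambda$. In particular $j\le\log_bD$ for large $D$.

For a node of height $h+2i$, define
\[
g_i=\E e^{\theta\tau_{h+2i}},\qquad z_i=\E\big[e^{\theta\tau_{h+2i}};\ \text{the node is lost}\big].
\]
By \eqref{eq:mgf}, $\ln g_0\le(1+o(1))\theta T$. H\"older's inequality with the exponent $s=c/(\theta T)\asymp\lambda$, together with \eqref{eq:mgf}, gives $z_0\le2u_h^{1-1/s}$. Hence $\ln z_0\le-\lambda+O(1)$.

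\medskip\noindent\emph{Step 3: the remaining rounds.} At an underdog's node of height $h+2i+1$, the two corresponding expectations are at most $g_i^b$ and $\zeta_i:=bz_ig_i^{b-1}$. At the favorite's node above it, the search continues only after a lost child. Therefore, if $\zeta_i\le1$,
\begin{equation}\label{eq:round}
z_{i+1}\le\zeta_i^b,\qquad g_{i+1}\le g_i^b\sum_{r<b}\zeta_i^r\le g_i^b(1+b\zeta_i).
\end{equation}
We show by induction that $b^{-i}\ln\zeta_i\le-\alpha\lambda/2$ for all $i<j$, provided that $D$ is large. Suppose that this holds for all indices below $i$. The second part of \eqref{eq:round} gives, for all $r\le i$,
\begin{equation}\label{eq:g}
b^{-r}\ln g_r\le\ln g_0+2e^{-\alpha\lambda/2}\le(1+o(1))\theta T .
\end{equation}
The first part of \eqref{eq:round} then gives
\begin{align*}
b^{-i}\ln\zeta_i&\le\ln z_0+\sum_{r=0}^{i}b^{-r}\big(\ln b+(b-1)\ln g_r\big)\\
&\le-\lambda+O(1)+(1+o(1))(b-1)\,\theta T\log_bD=-(\alpha-o(1))\lambda .
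\end{align*}
The error terms do not depend on $i$, so the induction is complete. In particular \eqref{eq:g} holds for $r=j$. Thus
\[
\ln g_j=O(b^j\theta T)=O(\Lambda/\lambda^2)=o(\Lambda),
\]
and $\Pr[\tau_{h+2j}>Q]\le g_je^{-\theta Q}\le e^{-(1-\alpha-o(1))\Lambda}$. Since $\alpha$ was arbitrary, the lemma follows.
\end{proof}

\subsection{The adversary}\label{sec:adv}
For the converse we use the following parameters, with $D$ large:
\[
h=k(\ln^2D),\quad u=u_h,\quad\lambda=\lambda_h,\quad T=T_h,\quad\eta=\frac1{\ln D},\quad S=\frac{Q}{(1-\eta)^2T}.
\]
Let $N$ be the least positive integer with $(b-1)N(\log_bN-2)>S$. Let $J$ be the least integer with $b^J>S+1$, and put $K=h+2J$. By Lemma~\ref{lem:scales}, $S\sim D/\lambda$ and $\lambda\asymp\ln^2D$. Hence
\begin{equation}\label{eq:par}
N\lambda\sim\Lambda,\qquad N\ln D=o(\Lambda),\qquad J=O(\ln D).
\end{equation}

The subgames of height $h$ are called \emph{blocks}. A node of height $K$ is a \emph{trap} if at least $N$ of its $b^{2J}$ blocks are lost. By \eqref{eq:par}, a given node is a trap with probability at most
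\begin{equation}\label{eq:trap}
\beta_0:=(b^{2J}u)^N=e^{-(1+o(1))\Lambda}.
\end{equation}

Call a strategy of the underdog \emph{patient} if it has the following form. Above height $K$ he plays child indices that were chosen in advance, independently of the payoffs. Between heights $K$ and $h$ he moves uniformly at random. Inside the block that is reached, he plays perfectly.

Fix a strategy of the favorite with budget $Q$, a patient strategy of the underdog, and a depth $n\ge h$. Fix also her coins and his indices above $K$. We run her strategy in an auxiliary experiment in which the payoffs are biased against her.

The \emph{risk} of a block is the probability, under the original law, that it is lost given the answers she has received inside it. Initially all blocks are \emph{open}. An open block becomes \emph{secured} when its risk falls below $\eta u$. An open block may instead be \emph{killed}, which means that we draw all of its unread payoffs from the original law, conditioned on her answers and on the block being lost. Secured and killed blocks keep their status forever.

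A node is \emph{safe} in each of the following cases:
\begin{itemize}
\item it is the root of a secured block;
\item it is a favorite's node above height $h$ with a safe child;
\item it is an underdog's node above height $h$ all of whose children are safe.
\end{itemize}
Safe nodes remain safe, and a safe node of height at least $h+2i$ has at least $b^i$ secured blocks below it. An open block is \emph{critical} if securing it would make the current position safe.

The experiment has four rules.
\begin{itemize}
\item[(a)] If she is about to inspect a leaf of a critical block, we first kill that block. Inspections of new leaves outside the killed blocks receive fresh Bernoulli($p$) answers.
\item[(b)] Between heights $K$ and $h$, the underdog moves to the leftmost child that is not safe.
\item[(c)] We abort as soon as more than $S$ blocks are secured.
\item[(d)] When the play reaches a block, we kill it if it is open, and we stop.
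\end{itemize}

Before an abort, \emph{the current position is never safe}. At heights $K$ and above this holds because $b^J>S+1$, and for the same reason no block is critical while the play is at those heights. It also holds at the start, when nothing is secured. Below height $K$ it is preserved by her moves, by her inspections thanks to (a), and by his moves thanks to (b). So the move required in (b) exists. Moreover, a run that is not aborted ends in a killed block, and every killed block was critical when it was killed.

The key point is that few blocks need to be killed.

\begin{lemma}\label{lem:count}
In a run that is not aborted, fewer than $N$ blocks are killed.
\end{lemma}
\begin{proof}
Suppose that a block $B$ is killed while the position is $v$. Since $B$ is critical, no node on the path from $v$ to $B$ is safe, but securing $B$ would make all of them safe. Hence:
\begin{itemize}
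\item[$(*)$] at every underdog's node on the path from $v$ to $B$, the $b-1$ children off the path are safe.
\end{itemize}

We first show that an underdog's node $y$ has killed blocks below at most one of its children. Suppose that $B$ and $B'$ lie below different children of $y$, and that $B$ is killed first, at position $v$. Both blocks lie below $v$, so $y$ is on the path from $v$ to $B$. By $(*)$, the child $y'$ of $y$ that leads to $B'$ is safe from then on. The play therefore never enters $y'$. So, when $B'$ is killed, $y'$ lies on the path from the current position to $B'$. This is a contradiction, since no node on that path is safe.

It follows that a node of height at most $h+2i+1$ has at most $b^i$ killed blocks below it. Let $M$ be the total number of killed blocks, and let $0\le i<\lfloor\log_bM\rfloor$. Then $n>h+2i+1$, and at least $M/b^i$ of the underdog's nodes of height $h+2i+1$ have a killed block below them. The play visits at most one of these nodes, and $(*)$ applies to all the others. Each of the others thus has $b-1$ safe children with no killed block below them, and each such child has at least $b^i$ secured blocks below it.

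Consider these children for all $i$ together. None of them has a killed block below it, whereas each of their parents does. So their subtrees are pairwise disjoint. Counting secured blocks, we obtain
\[
S\ge\sum_{i<\lfloor\log_bM\rfloor}\Big(\frac M{b^i}-1\Big)(b-1)b^i\ge(b-1)M\lfloor\log_bM\rfloor-M\ge(b-1)M(\log_bM-2).
\]
The last expression is increasing in $M$ where it is positive. Hence $M<N$.
\end{proof}

We now return to the original law of the payoffs.

\begin{lemma}\label{lem:force}
Let $n\ge h$. Against any patient strategy, any strategy of the favorite with budget $Q$ loses with probability at least
\[
\beta_1:=\eta\,(\eta u)^Nb^{-J}=e^{-(1+o(1))\Lambda}.
\]
If $n\ge K$, then with probability at least $\beta_1$ she loses and the play passes through a trap.
\end{lemma}
\begin{proof}
The estimate for $\beta_1$ follows from \eqref{eq:par}. It suffices to prove the bound with her coins and his indices above $K$ fixed.

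We first bound the probability of an abort. Fix a block $B$, and follow the experiment until $B$ is secured or killed, or the experiment ends. Up to that time all answers inside $B$ are fresh. So this is a randomized algorithm that inspects a copy of $G_h(p)$, with the other blocks simulated by its coins. Let it accept if $B$ is secured, and let $q_B$ be its expected number of inspections. Given that it accepts, the copy is lost with probability at most $\eta u$. By Lemma~\ref{lem:osss},
\[
(1-\eta)\Pr[B\text{ is secured}]\le q_B/T .
\]
Since $\sum_Bq_B\le Q$, the expected number of secured blocks is at most $(1-\eta)S$. By Markov's inequality, the run is not aborted with probability at least $\eta$.

If $n\ge K$ and the run is not aborted, then all killed blocks lie below the visited node of height $K$. In this case we kill further open blocks below that node, from left to right, until exactly $N$ are killed. This is possible by Lemma~\ref{lem:count} and because $b^{2J}\ge S+N$. It turns the node into a trap. In all cases, we finish by drawing the remaining payoffs independently from the original law.

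The resulting payoff vector determines the whole run. Its probability in the experiment equals its original probability, divided by the product of the risks that the killed blocks had when they were killed. Each of these risks is at least $\eta u$, since the block was open. Consequently, the vectors produced by runs that are not aborted have total original probability at least $\eta(\eta u)^N$.

Take such a vector as the real game. With probability at least $b^{-J}$, the random moves of the patient underdog agree with those made under rule (b). The real play then follows the run and enters a lost block, where he wins. If $n\ge K$, it passes through a trap on the way.
\end{proof}

\subsection{Proofs of the main results}
We prove the two theorems together. In Theorem~\ref{thm:main} we have $Q'=\infty$. In Theorem~\ref{thm:two} the constants may depend on $p$, and then $\lambda_k\asymp b^{k/2}$ for all $k$.

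\medskip
\noindent{\bf Theorems~\ref{thm:main} and~\ref{thm:two}.} {\it Let $\Delta=\min\{\ln\lambda_n,\frac12\ln Q',\frac12\Lambda\}$ and $L=L_n(p,Q,Q')$. Under the assumptions of either theorem,
\[
-\ln L=(1+o(1))\min\{\lambda_n,\Lambda-\Delta\}.
\]}
\begin{proof}
Note that $\Lambda/2\le\Lambda-\Delta\le\Lambda$.

\medskip\noindent\emph{The favorite's strategy.} She moves uniformly at random until height $k=\min\{n,k(\Lambda)\}$. There she runs depth-first search on the current position, for at most $Q$ inspections. If the search ends and the position is not lost, then she has a winning strategy even when all unread leaves are counted against her, and she follows it. So she can lose only if the position at height $k$ is lost or needs more than $Q$ inspections. By Lemma~\ref{lem:search}, a given node has this property with probability at most
\[
e^{-\lambda_k}+e^{-(1-o(1))\Lambda}.
\]
If $k=n$, this gives $-\ln L\ge(1-o(1))\min\{\lambda_n,\Lambda\}$.

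Otherwise $\lambda_k\ge\Lambda$, and the property has probability at most $\beta=e^{-(1-o(1))\Lambda}$. By Lemma~\ref{lem:scales}, the number $m$ of the underdog's moves above height $k$ satisfies $b^m=O(\lambda_n)$. Lemma~\ref{lem:steer} now gives $-\ln L\ge\Lambda-\Delta-o(\Lambda)$.

\medskip\noindent\emph{The underdog's strategy.} First, $L\ge e^{-(1+o(1))\lambda_n}$. For $Q'=\infty$ this holds because he can play perfectly. In Theorem~\ref{thm:two} he can move at random, and thereby win a lost game with probability at least $b^{-(n+1)/2}\asymp1/\lambda_n$.

It remains to show that $-\ln L\le\Lambda-\Delta+o(\Lambda)$ when $\lambda_n\ge\Lambda/2$. We use the notation of Section~\ref{sec:adv}. Lemma~\ref{lem:scales} gives $n\ge h$. Let $m$ be the largest integer, possibly negative, such that
\[
K+2m\le n,\qquad b^{K+2m}\le Q',\qquad b^{2m}\beta_0\le1 .
\]
By Lemma~\ref{lem:scales} and \eqref{eq:par}, $\frac12(n-K)\ln b=\ln\lambda_n+O(\ln D)$. The second condition matters only in Theorem~\ref{thm:two}, where $K=O(\ln D)$. Together with \eqref{eq:trap}, this yields
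\begin{equation}\label{eq:m}
m\ln b=\Delta+o(\Lambda).
\end{equation}

If $m\le0$, then $\Delta=o(\Lambda)$, and a patient strategy gives the required bound by Lemma~\ref{lem:force}. This strategy reads one block. In Theorem~\ref{thm:two} that takes $b^h=O(\ln^4D)$ inspections, which is within his budget.

Suppose that $m\ge1$. The underdog moves uniformly at random until the play reaches a node $v$ of height $K+2m$. He reads all the leaves below $v$, and thus finds all the traps below $v$. Let $X$ be their number. If $X\ge1$, he picks one of them uniformly at random. For his next $m$ moves he plays the child indices that he would play on the path to that trap, whatever the favorite does. If $X=0$, he plays arbitrary indices. From height $K$ on, he continues as in a patient strategy.

Fix any strategy of the favorite. For $\sigma\in\{1,\dots,b\}^m$, consider the patient strategy that uses the same coins, but always plays $\sigma$ in those $m$ moves. Let $F_\sigma$ be the event that against this strategy she loses and the play passes through a trap. By Lemma~\ref{lem:force}, $\Pr[F_\sigma]\ge\beta_1$. On $F_\sigma$ some trap below $v$ has index sequence $\sigma$, so the real underdog plays $\sigma$ with conditional probability at least $1/X$. Her losing probability is therefore at least
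\[
\sum_\sigma\E\big[1/X;\,F_\sigma\big]\ge\frac{b^m}{D}\big(\beta_1-\Pr[X>D]\big).
\]

A fixed node of height $K+2m$ has at most $b^{2m}\beta_0\le1$ traps below it on average, and distinct nodes are traps independently. So it has more than $D$ traps with probability at most $1/\lceil D\rceil!$. We apply Lemma~\ref{lem:steer}, now with the underdog as the random player, and get
\[
\Pr[X>D]=O\big(\lceil D\rceil!^{-1/2}\big)\le\beta_1/2
\]
for large $D$. Hence $L\ge b^m\beta_1/(2D)$. By \eqref{eq:m}, this gives $-\ln L\le\Lambda-\Delta+o(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
For (i), fix $t>0$ and let $Q$ be $t$ times the claimed value of $Q^*$, rounded up. Then $\Lambda/2\sim t\ln(1/\delta)$, uniformly in $p$. For all sufficiently large $n$, Theorem~\ref{thm:main} gives $L_n(p,Q,\infty)=\delta^{t+o(1)}$. Since $L_n$ is nonincreasing in $Q$, the claim follows by taking $t$ slightly above and slightly below $1$.

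For (ii), we have $\gamma T_n\sim\lambda_n\asymp b^{n/2}$. So $\log_bD\sim n/2$ and $\Lambda\sim t\lambda_n$, while $\ln\lambda_n=o(\Lambda)$. The claim follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
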